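\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Regret}{\mathcal{R}}
\newcommand{\Mesh}{\mathrm{Mesh}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Learning Energy Efficiency at the Minimax Rate in\\ Energy Harvesting Wireless Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy source charges $k$ energy harvesting nodes over Rayleigh fading channels and must learn, from decoding outcomes alone, which of $m$ power levels is the most energy efficient. For equally weighted nodes, Ghosh, Hanawal and Zlatanov bounded the regret over $n$ time slots by $O(\sqrt{nm\ln n/k})$ and by $O(m\ln n/(k\Delta))$, where $\Delta$ is the smallest sub-optimality gap. We develop an elimination algorithm whose regret is both $O(1+\sqrt{n/k})$ and $O(1+\ln n/(k\Delta))$, with constants that do not depend on $m$, $k$ or the channel parameters. A lower bound shows that the first rate is minimax optimal. For arbitrary node weights, we determine the minimax regret over all fading laws of the information channels to within an absolute constant.
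\end{abstract}

\begin{IEEEkeywords}
Multi-Armed Bandits, Minimax Regret, Energy Harvesting, Energy Efficiency, Rayleigh Fading
\end{IEEEkeywords}

\section{Introduction}

In a wirelessly powered network, a source radiates energy and Energy Harvesting (EH) nodes spend it on sending data back. Too little power leaves the nodes in outage, while too much is wasted. The Energy Efficiency (EE), i.e., the received rate per unit of transmit power, captures this tradeoff. A source without channel state information (CSI) has to find the best power by trial, and its cumulative loss in EE is called the regret. A finer set of power levels offers a better optimum, but also more candidates to try. Our aim is to find out what this costs.

The authors in \cite{ghz} formulate the problem as a stochastic Multi-Armed Bandit (MAB) with $m$ power levels and $k$ nodes with weights $\omega_j$. With $w=\sum_j\omega_j^2$, their Theorem 1 bounds the regret of the UCB-EH algorithm over $n$ slots by
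\begin{align}\label{eq:old}
6r_0^2\sum_{i:\Delta_i>0}\frac{w\ln n}{p_i^2\Delta_i}+\Big(\frac{\pi^2}{3}+1\Big)\sum_i\Delta_i
\qquad\text{and by}\qquad O\big(\sqrt{nmw\ln n}\big),
\end{align}
where $r_0$ is the code rate and $\Delta_i$ is the gap of power $p_i$. The MOSS index \cite{moss,ls} removes the logarithm from the second bound, but not the factor $m$.

Several lines of work avoid a dependence on $m$ by exploiting structure. The authors in \cite{cp} do so for unimodal rewards, but the EE of a heterogeneous network need not be unimodal (see Section \ref{sec:notation}). If inverse power is read as a price, our problem becomes one of posted pricing, where the regret for a general demand curve is $n^{2/3}$ up to logarithms \cite{kl,sw}. The authors in \cite{sw} obtain $\sqrt n$ up to logarithms for regular demand, which again has a unimodal revenue. The authors in \cite{wcs,gz} treat smooth multimodal demand, and \cite{gz} states a bound of order $\sqrt n\ln^{3/2}n$ for infinitely smooth curves. For some classes of analytic rewards, logarithmic factors are known to be unavoidable \cite{sbc,iwazaki}.

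We show that the model of \cite{ghz}, with no added assumption, allows both $m$ and all logarithms to be removed: for equal weights the minimax regret is of order $1+\sqrt{n/k}$. The same algorithm removes the factor $m$ from the gap-dependent bound. For unequal weights we identify the quantity that replaces $1/k$. The reason is a cancellation caused by Rayleigh fading. If the normalized EE is close to $\theta$ on a set of comparable powers, then on that set it is equally close to a polynomial of degree $O(1/\theta)$, however fine the accuracy. The variance of the feedback is then $O(\theta/k)$. The cost of learning is the product of the two, in which $\theta$ cancels.

Our algorithm builds on phased elimination with decreasing confidence levels \cite{ao}, and on the practice in linear bandits of sampling a small design and extrapolating from it \cite[Ch.~22]{ls}. The designs we use are polynomial meshes, which are studied in, e.g., \cite{bv,dp,pv}. We treat them as a tool. In particular, obtaining a mesh from a ratio of Christoffel functions and Tchakaloff's theorem is an idea of \cite{bv}. To our knowledge, the cancellation above, the resampling step that avoids a union bound over the mesh, and the resulting regret bounds are new.

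\section{System Model}

We use the model of \cite{ghz}. In slot $t$ the source picks a power $P(t)$ from $\mathcal P=\{p_1,\dots,p_m\}$, where $0<p_1<\dots<p_m$. Node $j\in\{1,\dots,k\}$ then harvests
\begin{align}
E_j(t)=\min\big\{b_{\max},\,(\lambda P(t)|G_j(t)|^2-p_{\min})_+\big\},
\end{align}
where $(u)_+=\max\{u,0\}$. The hardware parameters are the harvesting coefficient $\lambda>0$, the operating power $p_{\min}\ge0$ and the battery size $b_{\max}>0$. The gain of the energy channel is $G_j(t)\sim\mathcal{CN}(0,\sigma_{G_j}^2)$.

In the next slot the node spends this energy on a codeword of rate $r_0>0$, sent over its own information channel with gain $H_j(t+1)$ and noise power $\sigma^2$. The indicator of successful decoding is
\begin{align}
O_j(t+1)=\I\big\{E_j(t)|H_j(t+1)|^2>\vartheta\big\},\qquad \vartheta=\sigma^2(2^{r_0}-1).
\end{align}
All gains are mutually independent, and their laws do not change with time. In \cite{ghz} the gains $H_j$ are also complex Gaussian, but our upper bounds allow them to have any law. The nodes have known weights $\omega_j\ge0$ that sum to one. The source observes only the $O_j$, and our algorithm uses neither the fading laws nor the hardware parameters.\footnote{As in the algorithm of \cite{ghz}, the outcome of each power is taken to be available before the next power is chosen. A delay of one slot is handled by running two copies of the algorithm on the odd and even slots, which at most doubles our upper bounds.}

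\section{Problem Formulation}

This section rewrites the EE as a Laplace transform, presents the algorithm and states its guarantees.

\subsection{Problem Setting}

The expected EE of power $p_i$ is
\[
\mu_i=\frac{r_0}{p_i}\sum_{j=1}^k\omega_j\,\mathbb P\{O_j(t+1)=1\mid P(t)=p_i\}.
\]
Let $\Delta_i=\max_l\mu_l-\mu_i$, and let $\Delta$ be the smallest positive gap. (If there is none, every policy is optimal.) A possibly randomized policy selects the index $I_t$ in slot $t$ from the past observations. Its regret over a known horizon $n$ is $\Regret_n=\sum_{t=1}^n\E[\Delta_{I_t}]$.

\subsection{Notation}\label{sec:notation}

We identify the power $p_i$ with the \emph{arm} $x_i=p_1/p_i\in(0,1]$ and write $\mathcal X$ for the set of arms. Node $j$ succeeds at power $p$ exactly when $\vartheta/|H_j|^2<b_{\max}$ and $\lambda p|G_j|^2>p_{\min}+\vartheta/|H_j|^2$. Since $|G_j|^2$ is exponential, the success probability at arm $x$ is
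\begin{align}\label{eq:laplace}
q_j(x)=\E\Big[\I\{\vartheta/|H_j|^2<b_{\max}\}\,e^{-xT_j}\Big]=\int e^{-xy}\,\nu_j(dy),\qquad
T_j=\frac{p_{\min}+\vartheta/|H_j|^2}{\lambda p_1\sigma_{G_j}^2},
\end{align}
where $\nu_j$ is a measure on $[0,\infty)$ of mass at most one. Put
\[
q(x)=\sum_j\omega_jq_j(x),\qquad f(x)=xq(x),
\]
so that $\mu_i=(r_0/p_1)f(x_i)$. The normalized gaps are $\delta_i=p_1\Delta_i/r_0$ and $\delta=p_1\Delta/r_0$.

The function $f$ need not be unimodal. As $\sigma_{H_j}^2\to\infty$, one near node and nineteen distant nodes can give $f(x)=x(e^{-x}+19e^{-100x})/20$. This increases at $0$, decreases at $0.02$ and increases at $0.5$.

The weights enter through the following functions of $c\in(0,1]$, $L\ge1$ and $\gamma\in(0,1]$:
\begin{align}\label{eq:kappa}
v(c)=\min_{\tau\ge0}\Big\{\tau c+\sum_{j:\omega_j>\tau}\omega_j^2\Big\},\qquad
\kappa(L)=\min_{\tau\ge0}\Big\{\tau+\min\{m,L\}\sum_{j:\omega_j>\tau}\omega_j^2\Big\},\qquad
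\kappa_\gamma=\kappa\Big(\ln\frac e\gamma\Big).
\end{align}
The function $\kappa$ is nondecreasing, and $\kappa(2L)\le2\kappa(L)$. The inequality $\sum_{j:\omega_j\le\tau}\omega_j^2\le\tau$ and the choices $\tau=0$ and $\tau=\omega_{\max}:=\max_j\omega_j$ give
\begin{align}\label{eq:kappabounds}
w\le\kappa(L)\le\min\{\omega_{\max},\,mw,\,Lw\}.
\end{align}
In particular, $\kappa\equiv1/k$ for equal weights.

We write $\epsilon_h=2^{-h}$ and $\|U\|_a=(\E|U|^a)^{1/a}$. The letter $C$ denotes absolute constants that may change from line to line. Ties are broken by a fixed rule.

\subsection{The Proposed Algorithm}

We divide the arms into bands of 3 dB, namely $\mathcal X_b=\mathcal X\cap(2^{-b-1},2^{-b}]$ for $b\ge0$. Within band $b$ we multiply arms and rewards by $2^b$. This replaces $q_j(x)$ by $q_j(2^{-b}x)$, which is again the Laplace transform of a measure of mass at most one. Whenever a single band is discussed, we therefore assume that its arms lie in $[1/2,1]$ and keep the symbols $q$ and $f$. A \emph{sample} of arm $x$ is the value $x\sum_j\omega_jO_j$ obtained by using the corresponding power for one slot. Its mean is $f(x)$.

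The first lemma is the source of the improvement. Let $\mathcal E_d(A)$ be the minimum of $\max_{x\in A}|f(x)-Q(x)|$ over polynomials $Q$ of degree at most $d$.

\begin{lem}\label{lem:flat}
Let $A\subset[1/2,1]$ be finite and nonempty, and let $d\ge1$.
\begin{enumerate}
\item[(a)] $\mathcal E_d(A)\le2^{-d}$.
\item[(b)] If $|f-\theta|\le\eta$ on $A$ for some $\theta>0$, and $s$ is an integer with $2/\theta\le s\le d$, then $\mathcal E_d(A)\le2^{2s-d}\eta$.
\end{enumerate}
\end{lem}
\textit{Proof:} See Appendix A.

Part (a) needs a degree that grows with the accuracy, whereas part (b) does not. The next lemma lets us estimate a polynomial from a few of the arms.

\begin{lem}\label{lem:mesh}
For every finite nonempty $A\subset[1/2,1]$ and $d\ge1$, there are a set $Y\subseteq A$ with $|Y|\le4d$ and real numbers $W(x,y)$ such that, for all $x\in A$ and all polynomials $Q$ of degree at most $d$,
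\[
\sum_{y\in Y}W(x,y)Q(y)=Q(x)\qquad\text{and}\qquad\sum_{y\in Y}|W(x,y)|\le2.
\]
\end{lem}
\textit{Proof:} See Appendix A.

We call $Y$ a \emph{mesh}. Let $\Mesh_h(A,c)$ be the pair $(Y,W)$ constructed, deterministically, in that proof for the degree
\begin{align}\label{eq:degree}
d=\min\{h+4,\ 3\lceil2/c\rceil+6\}.
\end{align}

Each band proceeds in rounds $h=1,2,\dots$. It keeps a set $A_h$ of active arms, initially the whole band, and a rough estimate $c_h$ of their largest mean, initially $c_1=1$. A round samples the mesh of $A_h$, extrapolates to $A_h$, and discards the arms that appear poor.

A uniformly accurate estimate would cost an extra factor $\ln|Y|$. We avoid it as follows. The round repeatedly forms a \emph{proposal} for its outcome, and then resamples a mesh point on which the proposed leader or the proposed next mesh relies. It finally returns a random proposal. Below, $C_0$ is a sufficiently large absolute constant, fixed in the proof of Lemma \ref{lem:round}.

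\begin{algorithm}[H]
\renewcommand{\thealgorithm}{ROUND}
\floatname{algorithm}{}
\caption{(round $h$ of one band, with confidence parameter $a_h$)}
\begin{algorithmic}[1]
\STATE $(Y_h,W)\leftarrow\Mesh_h(A_h,c_h)$, \ $M\leftarrow|Y_h|$, \ $N\leftarrow\lceil C_0\,a_h\,v(c_h)\,4^h\rceil$
\STATE For each $y\in Y_h$, set $J_y\leftarrow1$ and take $N$ samples of $y$
\FOR{$s=1,\dots,M$}
\STATE $\hat f(x)\leftarrow\sum_yW(x,y)\bar f(y)$ for $x\in A_h$, where $\bar f(y)$ is the mean of this round's samples of $y$
\STATE $z\leftarrow\argmax_{A_h}\hat f$, \ $A'\leftarrow\{x\in A_h:\hat f(x)\ge\hat f(z)-4\epsilon_h\}$, \ $c'\leftarrow\min\{1,\,2c_h,\,\max\{\hat f(z),\epsilon_h\}\}$
\STATE Store the proposal $(\hat f,z,A',c')$, and let $Y'$ be the mesh in $\Mesh_{h+1}(A',c')$
\STATE With probability $1/2$ set $X\leftarrow z$; otherwise draw $X$ uniformly from $Y'$
\STATE Draw $y\in Y_h$ with probability proportional to $|W(X,y)|$
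\STATE $J_y\leftarrow J_y+1$; sample $y$ until it has $N\lceil\sqrt{J_y}\rceil$ samples in this round
\ENDFOR
\STATE Return one of the $M$ proposals, chosen uniformly, as $(\hat f_h,z_h,A_{h+1},c_{h+1})$
\end{algorithmic}
\end{algorithm}

We call $z_h$ the \emph{leader}. The following concentration bound has no dependence on the size of the mesh.

\begin{lem}\label{lem:round}
Run the rounds of one band with deterministic $a_1\ge a_2\ge\dots\ge8$. Let $e_h=|\hat f_h-f|$, let $x_h^*$ maximize $f$ on $A_h$, and let $y_h'$ be a uniformly random point of $Y_{h+1}$. Then, for every $h\ge1$,
\[
\max\big\{\|e_h(x_h^*)\|_{a_h},\ \|e_h(z_h)\|_{a_h},\ \|e_h(y_h')\|_{a_h}\big\}\le\epsilon_h.
\]
\end{lem}
\textit{Proof:} See Appendix A.

The full algorithm, Mesh Elimination for EH (ME-EH), advances all bands at a common accuracy and drops those that fall behind. Its default exploration parameters are
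\begin{align}\label{eq:alpha}
\alpha_\ell=8+\Big(\log_2\frac{n\,4^{-\ell}}{\kappa(\ell)}\Big)_+,\qquad \ell\ge1.
\end{align}

\begin{algorithm}[H]
\renewcommand{\thealgorithm}{ME-EH}
\floatname{algorithm}{}
\caption{(stopped as soon as $n$ slots have been used)}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$, $\mathcal P$, the weights $\omega_j$ and the sequence $\alpha_\ell$
\STATE $\mathcal B\leftarrow\{b:\mathcal X_b\ne\emptyset\}$
\FOR{phase $\ell=1,2,\dots$}
\STATE For each $b\in\mathcal B$ with $b<\ell$, run its round $h=\ell-b$ with $a_h=\alpha_\ell+b$, and set $S_b\leftarrow2^{-b}\hat f_h(z_h)$
\STATE For each $b\in\mathcal B$ with $b\ge\ell$, set $S_b\leftarrow0$
\STATE $\mathcal B\leftarrow\{b\in\mathcal B:S_b\ge\max_{b'\in\mathcal B}S_{b'}-4\epsilon_\ell\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

Our main result is the following.

\begin{thm}\label{thm:upper}
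There is an absolute constant $C$ such that, for all $n$, $\mathcal P$, weights, hardware parameters, variances $\sigma_{G_j}^2$ and laws of $H_j$, ME-EH with the parameters \eqref{eq:alpha} satisfies both
\begin{align}
\Regret_n&\le C\,\frac{r_0}{p_1}\Big(1+\sqrt{n\,\kappa_{1/n}}\Big)\le C\,\frac{r_0}{p_1}\Big(1+\sqrt{n\min\{\omega_{\max},\,mw,\,w\ln(en)\}}\Big),\label{eq:free}\\
\Regret_n&\le C\,\frac{r_0}{p_1}\Big(1+\frac{\kappa_\delta}{\delta}\ln\Big(e+\frac{n\delta^2}{\kappa_\delta}\Big)\Big).\label{eq:gap}
\end{align}
If instead $\alpha_\ell=8+\log_2n$ for all $\ell$, then
\begin{align}\label{eq:band}
\Regret_n\le C\,\frac{r_0}{p_1}+Cr_0^2\sum_{b\ge0}\ \max_{i:\,x_i\in\mathcal X_b,\ \Delta_i>0}\frac{\kappa_{\delta_i}\ln(enp_i/p_1)}{p_i^2\Delta_i},
\end{align}
where an empty maximum is zero.
\end{thm}
\textit{Proof:} See Appendix A.

Since $\ln(e+nu)\le\ln(en)+u$ for $u\ge0$, for equal weights \eqref{eq:free} and \eqref{eq:gap} give
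\[
\Regret_n\le C\,\frac{r_0}{p_1}+C\min\Big\{\frac{r_0}{p_1}\sqrt{\frac nk},\ \frac{r_0^2\ln(en)}{k\,p_1^2\,\Delta}\Big\}.
\]
The next theorem gives matching lower bounds for \eqref{eq:free}.

\begin{thm}\label{thm:lower}
Fix $n\ge1$, $m\ge2$, $p_1$, $r_0$ and the weights.
\begin{enumerate}
\item[(a)] Fix any $\mathcal P$ and any hardware parameters with $p_{\min}>0$. For every policy there are complex Gaussian gains $G_j,H_j$ for which $\Regret_n\ge c_*\frac{r_0}{p_1}(1+\sqrt{nw})$, where $c_*>0$ depends only on $p_2/p_1$.
\item[(b)] There are hardware parameters and a set of at most $m$ powers, with smallest power $p_1$, such that every policy has $\Regret_n\ge c_*\frac{r_0}{p_1}(1+\sqrt{n\kappa_{1/n}})$ for some variances $\sigma_{G_j}^2$ and some laws of $H_j$. Here $c_*>0$ is absolute.
\end{enumerate}
\end{thm}
\textit{Proof:} See Appendix A.

Take the worst case over power sets with at most $m$ levels and smallest level $p_1$. By part (a), the minimax regret in the exact model of \cite{ghz} is $\Theta\big(\frac{r_0}{p_1}(1+\sqrt{nw})\big)$ whenever $\omega_{\max}=O(w)$, and in particular for equal weights. Thus any number of power levels is, up to a constant, no harder than two. By part (b), if the information channels may fade arbitrarily, the minimax regret is $\Theta\big(\frac{r_0}{p_1}(1+\sqrt{n\kappa_{1/n}})\big)$ for all weights.

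\section{Discussion}

For equal weights, the leading terms of \eqref{eq:free} and \eqref{eq:gap} improve the orders stated in \cite{ghz} by the factors $\sqrt{m\ln n}$ and $m$. For arbitrary weights, \eqref{eq:kappabounds} shows that the first gain is still of order at least $\sqrt{\max\{m,\ln n\}}$, and that \eqref{eq:gap} stays bounded as $m\to\infty$. The bound \eqref{eq:band} keeps the factors $p_i^{-2}$ of \eqref{eq:old}, but has one term per 3 dB band in place of one term per power level.

The bound \eqref{eq:free} also covers a continuous interval of powers. Indeed, $|f'|\le1$ by \eqref{eq:laplace}, so a grid of spacing $1/n$ in $x$ adds at most $r_0/p_1$ to the regret. As for computation, $c_h\ge\epsilon_h$ and $v(c)\ge cw\ge c/k$, so round $h$ uses at least $2^h/k$ slots. Hence all degrees are $O(\ln(enk))$, and the proof of Lemma \ref{lem:mesh} builds each mesh with polynomially many arithmetic operations.

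Our comparison concerns orders of growth. We have not optimized the constants or run simulations, and ME-EH, unlike UCB-EH, takes the horizon as an input. When the weights are very unequal and the information channels are known to be Rayleigh, our bounds leave a gap of $\sqrt{\kappa_{1/n}/w}\le\sqrt{\min\{m,\ln(en)\}}$.

\section{Conclusion}

We determined the minimax cost of learning the most energy efficient transmit power without CSI. With $k$ equally weighted nodes it is of order $1+\sqrt{n/k}$, regardless of how finely the power is quantized. The proof rests on a property of Rayleigh fading: the EE can have many well separated near-optimal powers within one band only if decoding rarely succeeds there, in which case the feedback has small variance.

\section*{Appendix A}

\begin{proof}[\bf Proof of Lemma \ref{lem:flat}]
Let $u_1,\dots,u_d>0$, with repetitions allowed, and let $I$ be the Hermite interpolant of $q$ at these nodes, of degree less than $d$. We claim that
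\begin{align}\label{eq:newton}
I(0)\le1\qquad\text{and}\qquad|q(x)-I(x)|\le\prod_{i=1}^d|1-x/u_i|\quad\text{for }x>0.
\end{align}
Interpolation is linear and $\sum_j\omega_j\nu_j$ has mass at most one, so it suffices to treat $q(x)=e^{-xy}$ with $y\ge0$. Put $u_{d+1}=x$ and $u_{d+2}=0$. Newton's formula on these $d+2$ nodes, evaluated at $0$, gives
\[
1=q(0)=\sum_{i=1}^{d+2}(-1)^{i-1}q[u_1,\dots,u_i]\,u_1\cdots u_{i-1}.
\]
Every term is nonnegative, by the mean value theorem for divided differences and $(-1)^lq^{(l)}\ge0$. The first $d$ terms sum to $I(0)$, and the next one is $|q[u_1,\dots,u_d,x]|\,u_1\cdots u_d$. Both quantities are therefore at most one. Since $q(x)-I(x)=q[u_1,\dots,u_d,x]\prod_{i\le d}(x-u_i)$, the claim follows.

For (a), take all nodes equal to $1$ and approximate $f$ by $xI(x)$. Each factor in \eqref{eq:newton} is at most $1/2$ on $A$.

For (b), we may assume $|A|\ge s$, as otherwise $\mathcal E_d(A)=0$. Choose Fekete points, i.e., points $u_1,\dots,u_s\in A$ that maximize $\prod_{i<l}|u_i-u_l|$. By maximality, their Lagrange polynomials $\Lambda_i$ satisfy $|\Lambda_i|\le1$ on $A$. The interpolant of $1/x$ at these nodes is $(1-\prod_i(1-x/u_i))/x$, whose value at $0$ is $\sum_i1/u_i\ge s$. The first part of \eqref{eq:newton}, with $s$ nodes, now yields
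\[
\sum_{i=1}^s\Lambda_i(0)\Big(\frac\theta{u_i}-q(u_i)\Big)\ge\theta s-1\ge1.
\]
As $|\theta/u_i-q(u_i)|\le2\eta$, some index $i$ has $2s\eta|\Lambda_i(0)|\ge1$. For this index and all $x\in A$,
\[
\prod_{l\ne i}|1-x/u_l|=\frac{|\Lambda_i(x)|}{|\Lambda_i(0)|}\le2s\eta.
\]
Apply \eqref{eq:newton} to the $s-1$ nodes $u_l$, $l\ne i$, together with $d-s+1$ copies of $1$. This gives $\mathcal E_d(A)\le2s\eta\,2^{-(d-s+1)}\le2^{2s-d}\eta$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:mesh}]
If $|A|\le4d$, take $Y=A$ and let $W$ be the identity. Otherwise, let $\rho$ be a measure on $A$ with at least $2d$ atoms. For $s\in\{d,2d\}$ define
\[
\varphi_s(x)=(1,x,\dots,x^{s-1})^\top,\qquad\Gamma_s=\sum_y\rho(y)\varphi_s(y)\varphi_s(y)^\top,\qquad K_s(x,y)=\varphi_s(x)^\top\Gamma_s^{-1}\varphi_s(y).
\]
By the Cauchy--Binet formula,
\[
\det\Gamma_s=\sum_{B\subseteq A,\ |B|=s}\ \prod_{y\in B}\rho(y)\prod_{y<y'\text{ in }B}(y-y')^2.
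\]
Splitting a set of size $2d$ into its lower and upper halves is injective, and all distances are at most one. Hence $\Phi:=\det\Gamma_{2d}/(\det\Gamma_d)^2\le1$.

Start with unit masses on $2d$ points. While some $x\in A$ has $K_{2d}(x,x)>4K_d(x,x)$, add the mass $1/K_{2d}(x,x)$ at $x$. By the matrix determinant lemma, this doubles $\det\Gamma_{2d}$ and multiplies $\det\Gamma_d$ by at most $5/4$. So $\Phi$ grows by a factor of at least $32/25$. If $\varsigma$ is the smallest spacing in $A$, then initially $\Phi\ge\varsigma^{4d^2}16^{-d}$. After $O(d^2\ln(1/\varsigma))$ steps we therefore have $K_{2d}(x,x)\le4K_d(x,x)$ on $A$.

By Carath\'eodory's theorem for cones, we can replace $\rho$ by a measure on a set $Y\subseteq A$ of at most $4d-1$ points with the same moments of orders $0,\dots,4d-2$. This leaves both kernels unchanged. Set
\[
W(x,y)=\frac{\rho(y)K_{2d}(x,y)K_d(x,y)}{K_d(x,x)}.
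\]
The kernel $K_{2d}$ reproduces the polynomial $y\mapsto K_d(x,y)Q(y)$, whose degree is less than $2d$. This proves the first property. Since $\sum_y\rho(y)K_s(x,y)^2=K_s(x,x)$, the Cauchy--Schwarz inequality gives $\sum_y|W(x,y)|\le\sqrt{K_{2d}(x,x)/K_d(x,x)}\le2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:round}]
The update rule gives $\epsilon_h\le c_h\le1$ for all $h$. Let $d_h$ be the degree and $W$ the weights used in round $h$, and define
\[
V_h=\frac{f(x_h^*)}{c_h},\qquad\beta_h=\max_{x\in A_h}\Big|f(x)-\sum_{y\in Y_h}W(x,y)f(y)\Big|.
\]
Lemma \ref{lem:mesh} gives $\beta_h\le3\mathcal E_{d_h}(A_h)$. We prove by induction that
\begin{align}\label{eq:induct}
\|V_h\|_{a_h}\le4\qquad\text{and}\qquad\|\beta_h\|_{a_h}\le\epsilon_h/2,
\end{align}
and obtain the lemma along the way. For $h=1$ we have $V_1\le1$ and $d_1=5$, so $\beta_1\le3/32$ by Lemma \ref{lem:flat}(a). Now assume \eqref{eq:induct}. Write $a=a_h$ and $\epsilon=\epsilon_h$, and let $\mathcal F$ be the history of the band before round $h$. This history determines $A_h$, $c_h$, $Y_h$, $W$, $M$, $N$ and $x_h^*$.

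\emph{Step 1: the noise at a mesh point.}
We use the moment forms of the Hoeffding and Bernstein inequalities \cite[Ch.~2]{blm}. For independent $B_i\in[0,\tau_i]$ and $a\ge2$, they state that
\[
\Big\|\sum_i(B_i-\E B_i)\Big\|_a\le C\min\Big\{\sqrt{a\textstyle\sum_i\tau_i^2},\ \sqrt{a\textstyle\sum_i\E B_i^2}+a\max_i\tau_i\Big\}.
\]
Condition on $\mathcal F$, and regard the samples of each $y\in Y_h$ as an infinite i.i.d.\ sequence drawn in advance. Let $\xi_{y,J}$ be the mean of the first $N_J=N\lceil\sqrt J\rceil$ of them, minus $f(y)$.

Let $\tau$ attain $v=v(c_h)$ in \eqref{eq:kappa}. In one sample, the terms $y\omega_jO_j$ with $\omega_j\le\tau$ lie in $[0,\tau]$, and their second moments sum to at most $\tau f(y)\le\tau c_hV_h\le vV_h$. The squared ranges of the remaining terms sum to at most $v$. Applying Bernstein's inequality to the first group and Hoeffding's to the second, we get, for $C_0\ge1$,
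\[
\E\big[|\xi_{y,J}|^a\mid\mathcal F\big]^{1/a}\le C\Big(\sqrt{\frac{avV_h}{N_J}}+\frac{a\tau}{N_J}+\sqrt{\frac{av}{N_J}}\Big)\le\frac{C(1+V_h)\,\epsilon}{\sqrt{C_0}\,J^{1/4}}.
\]
The last step uses $N_J\ge C_0av\sqrt J/\epsilon^2$ and $\tau\le v/c_h\le v/\epsilon$.

Put $U_y=\sum_{J\ge1}|\xi_{y,J}|^a$. As $a\ge8$, we have $\sum_JJ^{-a/4}\le2$. We can thus fix an absolute constant $C_0$ such that $\E[U_y\mid\mathcal F]\le((1+V_h)\epsilon/40)^a$. By \eqref{eq:induct}, every $\mathcal F$-measurable probability vector $\pi$ on $Y_h$ then satisfies
\begin{align}\label{eq:U}
\E\sum_y\pi(y)U_y\le(\epsilon/8)^a.
\end{align}

\emph{Step 2: the errors of the round.}
Let $\pi_x(y)=|W(x,y)|/\sum_{y'}|W(x,y')|$, and let $J_y(s)$ be the counter of $y$ when proposal $s$ is formed. The error of that proposal at $x\in A_h$ is at most $\beta_h+\zeta_s(x)$, where $\zeta_s(x)=2\sum_y\pi_x(y)|\xi_{y,J_y(s)}|$. By Jensen's inequality,
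\begin{align}\label{eq:jensen}
\zeta_s(x)^a\le2^a\sum_y\pi_x(y)|\xi_{y,J_y(s)}|^a\le2^a\sum_y\pi_x(y)U_y.
\end{align}
Write $\zeta$ for the function $\zeta_s$ of the returned proposal. From \eqref{eq:U} and \eqref{eq:jensen} we get $\|\zeta(x_h^*)\|_a\le\epsilon/4$.

Let $X_s$ and $y_s$ be the points drawn in iteration $s$. Given the past and $X_s$, the point $y_s$ has law $\pi_{X_s}$. The pairs $(y_s,J_{y_s}(s))$ are distinct, because a counter increases whenever its point is drawn. Hence
\[
\E\Big[\frac1M\sum_{s=1}^M\zeta_s(X_s)^a\Big]\le2^a\,\E\Big[\frac1M\sum_{s=1}^M|\xi_{y_s,J_{y_s}(s)}|^a\Big]\le2^a\,\E\Big[\frac1M\sum_yU_y\Big]\le(\epsilon/4)^a.
\]
Since the returned proposal is uniform, the left side equals $\frac12\E\zeta(z_h)^a+\frac12\E\zeta(y_h')^a$. So $\|\zeta(z_h)\|_a$ and $\|\zeta(y_h')\|_a$ are at most $\epsilon/2$. Adding $\|\beta_h\|_a\le\epsilon/2$ proves the three bounds of the lemma for round $h$.

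We also record a crude uniform bound. Let $\bar e=\max_{A_h}e_h$. Since $\max_x\zeta(x)^a\le2^a\sum_yU_y$ and $a\ge8$, \eqref{eq:induct} and \eqref{eq:U} give
\begin{align}\label{eq:uniform}
\|M^{-1/8}\bar e\|_a\le\epsilon.
\end{align}

\emph{Step 3: the induction step.}
Let $\theta=\max\{\hat f_h(z_h),\epsilon\}$, so that $c_{h+1}=\min\{1,2c_h,\theta\}$. We have $f(x_{h+1}^*)\le f(x_h^*)\le\min\{1,\theta+e_h(x_h^*)\}$. Considering the three possible values of $c_{h+1}$ gives
\[
V_{h+1}\le V_h/2+1+e_h(x_h^*)/\epsilon,
\]
and so $\|V_{h+1}\|_a\le4$.

Next, $|f-\theta|\le4\epsilon+\bar e$ on $A_{h+1}$. If $\theta=\hat f_h(z_h)$, this follows from the elimination rule. Otherwise $\theta=\epsilon$, and it follows from $0\le f\le\epsilon+\bar e$.

Put $s=\lceil2/c_{h+1}\rceil$, so that $s\ge\max\{2,2/\theta\}$. Since $c_{h+1}\le2c_h$, we have $\lceil2/c_h\rceil\le2s$, and thus $M\le4(6s+6)\le2^{8s}$. If $d_{h+1}=h+5$, Lemma \ref{lem:flat}(a) gives $\beta_{h+1}\le3\epsilon/32$. Otherwise $d_{h+1}=3s+6$, and Lemma \ref{lem:flat}(b) gives
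\[
\beta_{h+1}\le3\cdot2^{-s-6}(4\epsilon+\bar e)\le\tfrac3{64}\big(\epsilon+M^{-1/8}\bar e\big).
\]
Adding the two bounds and using \eqref{eq:uniform}, we get $\|\beta_{h+1}\|_a\le3\epsilon/16\le\epsilon_{h+1}/2$. As $a_{h+1}\le a$, \eqref{eq:induct} holds for $h+1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
Both choices of $\alpha_\ell$ satisfy $8\le\alpha_{\ell+1}\le\alpha_\ell\le\alpha_{\ell+1}+3$. Give each band its own supply of samples and random choices, and define all its rounds, whether or not ME-EH executes them. Lemma \ref{lem:round} then applies to every band and round. Likewise, let the phases continue beyond the horizon.

In this proof, $f$ and all arms are in the original scale. For an active arm $x$ of band $b$, let $\tilde f_\ell(x)=2^{-b}\hat f_{\ell-b}(2^bx)$ if $\ell>b$. If $0\le\ell\le b$, let $\tilde f_\ell(x)=0$ and call any fixed arm of the band its leader. Put $\tilde e_\ell=|\tilde f_\ell-f|$. For $\ell\le b$ we have $\tilde e_\ell\le2^{-b}\le\epsilon_\ell$. For $\ell>b$, the three errors in Lemma \ref{lem:round} have, in this scale, norms of order $\alpha_\ell+b$ at most $\epsilon_\ell$.

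Let $Z_\ell$ be the largest value of $\tilde e_\ell$ at the leaders and the best active arms of all nonempty bands in phase $\ell$. Then $Z_0\le1$, and for $\ell\ge1$,
\begin{align}\label{eq:Z}
\E\Big[\Big(\frac{Z_\ell}{2\epsilon_\ell}\Big)^8\I\{Z_\ell>2\epsilon_\ell\}\Big]\le\sum_{b\ge0}2\cdot2^{-\alpha_\ell-b}=4\cdot2^{-\alpha_\ell}.
\end{align}
In particular, $\|Z_\ell\|_8\le3\epsilon_\ell$ for all $\ell\ge0$.

\emph{Step 1: the gaps of the remaining arms.}
Let $\mathcal A_\ell$ be the set of active arms of the bands in $\mathcal B$ at the start of phase $\ell$, with $\mathcal A_0=\mathcal A_1=\mathcal X$. Put
\[
F_\ell=\max_{\mathcal A_\ell}f,\qquad D_\ell=F_\ell-F_{\ell+1},\qquad D=\sum_{\ell\ge1}D_\ell.
\]
Let $z$ be the leader of the band in $\mathcal B$ with the highest score $S_b$ in phase $\ell$. It maximizes $\tilde f_\ell$ on $\mathcal A_\ell$ and belongs to $\mathcal A_{\ell+1}$. An arm $x$ removed in this phase has $\tilde f_\ell(x)<\tilde f_\ell(z)-4\epsilon_\ell$, and an arm that stays has $\tilde f_\ell(x)\ge\tilde f_\ell(z)-8\epsilon_\ell$.

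If $D_\ell>0$, the best arm of $\mathcal A_\ell$ was removed, and $D_\ell\le F_\ell-f(z)\le2Z_\ell-4\epsilon_\ell$. Moreover, $\tilde f_\ell(z)\ge F_\ell-Z_\ell$ always holds. Therefore
\begin{align}\label{eq:survive}
D_\ell\le(2Z_\ell-4\epsilon_\ell)_+\qquad\text{and}\qquad\delta_i\le D+g_\ell(x_i)\quad\text{for }x_i\in\mathcal A_{\ell+1},
\end{align}
where $g_\ell(x)=8\epsilon_\ell+Z_\ell+\tilde e_\ell(x)$. The second inequality is trivially true for $\ell=0$.

\emph{Step 2: the cost of sampling.}
Consider band $b$ in phase $\ell>b$, with $h=\ell-b$ and a mesh $Y$ of size $M$. By \eqref{eq:degree}, $M\le20\min\{m,\ell\}$ and $Mc_h\le60$. Hence $Mv(c_h)\le60\kappa(\ell)$ by \eqref{eq:kappa}, which is the cancellation described in the introduction. It gives the deterministic bound
\[
MN\le C\big(\ell+(\alpha_\ell+b)\kappa(\ell)4^{\ell-b}\big).
\]
The final counters satisfy $\sum_yJ_y=2M$, and $y$ is sampled $n_y\le2N\sqrt{J_y}$ times. So for any $\gamma_b\in(0,1]$, the Cauchy--Schwarz inequality gives
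\[
\sum_{y\in Y}n_y\,(g_{\ell-1}(y)-\gamma_b)_+\le\sqrt8\,MN\Big(\frac1M\sum_{y\in Y}(g_{\ell-1}(y)-\gamma_b)_+^2\Big)^{1/2}.
\]
For a uniform point $y'$ of $Y$ we have $\|g_{\ell-1}(y')\|_8\le12\epsilon_{\ell-1}$. This uses Lemma \ref{lem:round} for round $h-1$ if $h\ge2$, and $\tilde e_{\ell-1}\le\epsilon_{\ell-1}$ if $h=1$. Since $(g-\gamma_b)_+\le\min\{g,g^4/\gamma_b^3\}$, the expectation of the last display is at most
\begin{align}\label{eq:cost}
C\ell2^{-\ell}+C4^{-b}(\alpha_\ell+b)\kappa(\ell)2^\ell\min\{1,(\epsilon_\ell/\gamma_b)^3\}.
\end{align}

The first term sums to at most $C$ over all $\ell$ and $b<\ell$. For the second, define $L(\gamma)=\lfloor\log_2(1/\gamma)\rfloor+1$ for $\gamma\in(0,1]$. Then $\epsilon_{L(\gamma)}<\gamma\le2\epsilon_{L(\gamma)}$, and $\kappa(L(\gamma))$ is within a factor of two of $\kappa_\gamma$. Let $L=L(\gamma_b)$. For $\ell\le L$, use $\kappa(\ell)\le\kappa(L)$ and $\alpha_\ell\le\alpha_L+3(L-\ell)$. For $\ell>L$, use $\kappa(\ell)\le2^{\ell-L}\kappa(L)$, $\alpha_\ell\le\alpha_L$ and $(\epsilon_\ell/\gamma_b)^3\le8^{L-\ell}$. The resulting bounds on the second term decay geometrically on both sides of $L$.

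Let $b(t)$ be the band used in slot $t$. Combining \eqref{eq:survive} with the sum of \eqref{eq:cost}, we obtain, for every $\gamma\ge0$,
\begin{align}\label{eq:master}
\E\sum_{t=1}^n(\delta_{I_t}-\gamma-\gamma_{b(t)})_+\le n\,\E(D-\gamma)_++C+C\sum_b4^{-b}\,\frac{(\alpha_{L(\gamma_b)}+b)\,\kappa_{\gamma_b}}{\gamma_b}.
\end{align}
The last sum need only include the bands that contain a suboptimal arm.

\emph{Step 3: the cost of wrong eliminations.}
For $u\ge0$, \eqref{eq:survive} gives $(D_\ell-u)_+\le(2Z_\ell)^8(4\epsilon_\ell+u)^{-7}\I\{Z_\ell>2\epsilon_\ell\}$. By \eqref{eq:Z},
\begin{align}\label{eq:D}
\E(D_\ell-u)_+\le C\,2^{-\alpha_\ell}\,\frac{\epsilon_\ell^8}{(\epsilon_\ell+u)^7}.
\end{align}
Under \eqref{eq:alpha} we have $n2^{-\alpha_\ell}\le\kappa(\ell)/\epsilon_\ell^2$. Fix $\gamma\in(0,1]$ and $L=L(\gamma)$. Take $u_\ell=0$ for $\ell\le L$ and $u_{L+s}=\gamma2^{-s/2}/3$ for $s\ge1$, so that $\sum_\ell u_\ell\le\gamma$. Then
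\[
n\,\E(D-\gamma)_+\le n\sum_\ell\E(D_\ell-u_\ell)_+\le C\kappa(L)\Big(\sum_{\ell\le L}2^\ell+\frac1\gamma\sum_{s\ge1}2^{s-6s+7s/2}\Big)\le\frac{C\kappa_\gamma}\gamma.
\]

\emph{Step 4: the three bounds.}
Under \eqref{eq:alpha}, Step 3 and \eqref{eq:master} with all $\gamma_b=\gamma$ give
\begin{align}\label{eq:final}
\E\sum_{t=1}^n(\delta_{I_t}-2\gamma)_+\le C+C\,\frac{\kappa_\gamma}\gamma\ln\Big(e+\frac{n\gamma^2}{\kappa_\gamma}\Big)\qquad\text{for all }\gamma\in(0,1].
\end{align}
Recall that $\Regret_n=(r_0/p_1)\sum_t\E\delta_{I_t}$. For $\gamma=\delta/4$, every arm has $\delta_i\le2(\delta_i-2\gamma)_+$, and $\kappa_\delta\le\kappa_\gamma\le4\kappa_\delta$. This proves \eqref{eq:gap}.

For $\gamma=\max\{1/n,\sqrt{\kappa_{1/n}/n}\}$ we have $\kappa_\gamma\le\kappa_{1/n}\le n\gamma^2$. As $\ln(e+u)\le1+u$, the right side of \eqref{eq:final} is at most $C+Cn\gamma$. Adding $2n\gamma$ and using \eqref{eq:kappabounds} proves \eqref{eq:free}.

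Finally, let $\alpha_\ell=8+\log_2n$. Then \eqref{eq:D} with $u=0$ gives $n\E D\le C$. Apply \eqref{eq:master} with $\gamma=0$ and $\gamma_b=\delta_i/2$, where $x_i$ has the smallest positive gap in band $b$. The left side is at least $\frac12\sum_t\E\delta_{I_t}$. Since $4^{-b}\le4p_1^2/p_i^2$ and $b\le\log_2(p_i/p_1)$, we obtain \eqref{eq:band}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
We measure regret in units of $r_0/p_1$. We use the chain rule for the Kullback--Leibler (KL) divergence of bandit histories, together with the Pinsker and Bretagnolle--Huber inequalities \cite[Chs.~14, 15]{ls}. For two laws $\mathbb P,\mathbb P'$ with divergence $K$ and any event $B$, these state that $|\mathbb P(B)-\mathbb P'(B)|\le\sqrt{K/2}$ and $\mathbb P(B)+\mathbb P'(B^c)\ge e^{-K}/2$.

\emph{Part (a).}
As $\sigma_{H_j}^2\to\infty$, \eqref{eq:laplace} tends to $q_j(x)=e^{-y_jx}$, where $y_j=p_{\min}/(\lambda p_1\sigma_{G_j}^2)$ can be any positive number. For a fixed policy and horizon, the regret is continuous in the numbers $q_j(x_i)$. It thus suffices to consider these limits.

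Let $y_0=\ln(1/x_2)/(1-x_2)\le1/x_2$. For $t_j\in[0,1/2]$, define two instances by $y_j^\pm=y_0(1\pm t_j)$. The function
\[
e^{-y}-x_2e^{-x_2y}=e^{-y}\big(1-e^{(1-x_2)(y-y_0)}\big)
\]
is at least $c_1t_j$ at $y_j^-$ and at most $-c_1t_j$ at $y_j^+$, where $c_1>0$ depends only on $x_2$. Also, $xe^{-y_j^-x}$ is increasing on $(0,x_2]$. Put $g=c_1\sum_j\omega_jt_j$. Then every arm other than $x_1$ has gap at least $g$ in the instance $-$, while $x_1$ has gap at least $g$ in the instance $+$.

The feedback of node $j$ at arm $x$ is distributed as the indicator that an exponential variable of rate $y_j$ exceeds $x$. By data processing, its KL divergence between the two instances is at most $(y_j^+-y_j^-)^2/(y_j^+y_j^-)\le6t_j^2$.

Choose $t_j=\omega_j/(2\sqrt{nw})\le1/2$. The divergence over $n$ slots is then at most $3/2$, and $g=\frac{c_1}2\sqrt{w/n}$. In every slot, $\mathbb P_-\{I_t\ne1\}+\mathbb P_+\{I_t=1\}\ge e^{-3/2}/2$. So the two regrets sum to at least $c_1e^{-3/2}\sqrt{nw}/4$. If instead all $t_j=1/2$, the regrets in the first slot alone sum to at least $c_1/2$. The worst of these four instances proves (a).

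\emph{Part (b).}
Let $d=\min\{m,\lfloor(\log_2n)/15\rfloor\}$. If $d<2$, then $\kappa_{1/n}\le w\ln(en)\le22w$. In this case, and also if $n\kappa_{1/n}\le1$, part (a) with $\mathcal P=\{p_1,2p_1\}$ suffices. We may therefore assume that $d\ge2$, which implies $\min\{m,\ln(en)\}\le22d$, and we need only prove a bound of order $\sqrt{n\kappa_{1/n}}$.

Choose $\phi_j\in[0,1]$ with $\sum_j\omega_j\phi_j=1/d$ by filling the nodes in decreasing order of weight, and put $\bar v=\sum_j\omega_j^2\phi_j$. If $\tau$ is the smallest weight with $\phi_j>0$, then $\bar v\ge\tau/d$ and $\bar v\ge\sum_{j:\omega_j>\tau}\omega_j^2$. Hence
\begin{align}\label{eq:knapsack}
\kappa_{1/n}\le23\,d\,\bar v.
\end{align}

Take $d$ arms defined by $4^{-x_i}=u_i:=\frac14+\frac{i-1}{4d}$, so that $x_1=1$ and all $x_i>1/2$. Let $p_{\min}=0$, and choose $\sigma_{G_j}^2$ so small that $b_{\max}/(\lambda p_1\sigma_{G_j}^2)>9d\ln4$. By \eqref{eq:laplace}, every measure on $(0,9d\ln4]$ of mass at most one is then $\nu_j$ for some law of $H_j$, with the missing mass assigned to $H_j=0$.

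Call a polynomial $Q$ of degree less than $9d$ \emph{admissible} if its coefficients are nonnegative and sum to at most one. Spreading the coefficient of $u^l$ uniformly over $(l\ln4,(l+1)\ln4]$ realizes the success probability
\[
q_j(x)=\chi(x)\,Q(4^{-x}),\qquad\chi(x)=\frac{1-4^{-x}}{x\ln4}\in[\tfrac12,1].
\]
Let $\Lambda_i$ be the Lagrange polynomials of $u_1,\dots,u_d$. The absolute values of the coefficients of $\Lambda_i$ sum to at most
\[
\prod_{l\ne i}\frac{1+u_l}{|u_i-u_l|}\le\frac{(6d)^{d-1}}{(i-1)!\,(d-i)!}\le\frac{(12d)^{d-1}}{(d-1)!}\le(12e)^d\le2^{6d}.
\]
Define
\[
Q(u)=\frac1{18d}\Big(\sum_{l=0}^{9d-1}u^l+\sum_{i=1}^d\frac{u_i^{9d}}{1-u_i}\Lambda_i(u)\Big),\qquad Q_j=Q+\frac{\phi_j-1/d}{72}.
\]
The coefficients of the second sum are at most $2d\,8^{-d}\le1/2$ in absolute value. So the $9d$ coefficients of $Q$ lie in $[\frac1{36d},\frac1{12d}]$.

In instance $0$, node $j$ uses $Q_j$. Since $\sum_j\omega_jQ_j=Q$ and $(1-u_i)Q(u_i)=1/(18d)$, all arms have the same value of $f$. In instance $i\in\{1,\dots,d\}$, node $j$ uses
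\[
Q_j+\eta\,\omega_j\phi_j\Lambda_i,\qquad\eta=\frac1{72}\sqrt{\frac d{n\bar v}}.
\]
As $\omega_j\phi_j\le\sqrt{\bar v}$ and $n\ge2^{15d}$, the absolute coefficients of this perturbation sum to at most $\frac1{72}\sqrt{d/n}\,2^{6d}\le\frac1{72d}$. In all $d+1$ instances, the polynomial of node $j$ therefore has nonnegative coefficients, a constant coefficient of at least $\phi_j/72$, and a coefficient sum of at most $\frac34+\frac2{72}=\frac79$. So it is admissible, and the success probabilities of node $j$ lie in $[\phi_j/144,\,7/9]$.

Instance $i$ differs from instance $0$ only at the arm $x_i$, where $f$ is larger by $x_i\chi(x_i)\eta\bar v\ge\eta\bar v/4$. The divergence between Bernoulli laws with means $q$ and $q'$ is at most $(q-q')^2/(q'(1-q'))$. One sample of $x_i$ hence contributes a divergence of at most $648\,\eta^2\sum_j\omega_j^2\phi_j=d/(8n)$.

In instance $0$, some arm $x_i$ is used at most $n/d$ times in expectation. For this $i$, the total divergence between the instances $0$ and $i$ is at most $1/8$. By Pinsker's inequality, in instance $i$ the arm $x_i$ is used at most $n(1/d+1/4)\le3n/4$ times in expectation. The regret in that instance is therefore at least
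\[
\frac n4\cdot\frac{\eta\bar v}4=\frac{\sqrt{nd\bar v}}{1152},
\]
and \eqref{eq:knapsack} completes the proof.
\end{proof}

\end{document}
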